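# THE PRICE OF CONDITIONING: DESIGN-CONDITIONAL MINIMAX EXPONENTS FOR HIGH-DIMENSIONAL GAUSSIAN CONDITIONAL INDEPENDENCE TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how unknown conditional means limit independence testing between two $d$-dimensional vectors whose errors are Gaussian with an unknown, well-conditioned covariance. Given arbitrary known bounds, at most $\sqrt d$, on the norms of the $n$ individual means, we find the minimax separation up to a factor $\log^{14}n$, uniformly in $d$. For Hölder means on a random or equispaced design, this gives the exact minimax exponent of the residualized distance signal, conditional on the design. The result covers every smoothness, every covariate dimension, and every growth rate $d=n^\delta$. For Lipschitz means of a uniform scalar covariate, the exponent is the positive part of $\min\{1,(13-\delta)/10,(9-\delta)/5,(8-\delta)/3\}$. In this example we prove the same exponent for the unconditional risk when $\delta\le13/2$. The test attaining these rates removes principal components from a large set of local contrasts and correlates the result with a smaller, more accurate set. The lower bound imitates dependent errors by random means that are hidden in Wishart noise.

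## 1 INTRODUCTION

Without conditioning, dependence between well-conditioned Gaussian vectors is detectable once their squared distance covariance exceeds a multiple of $1/n$, even in high dimension (Han & Shen, 2024). The KREDIT paper (Anonymous, 2027) extends distance-based inference to conditional independence by fitting and subtracting conditional means. Its example with a nonconstant scalar regression allows dimension $o(n^{1/3})$. Its lower bound comes from an experiment with no means to learn, and it leaves nuisance-dependent minimax theory open.

We ask how small a signal remains detectable when $d$ smooth means must be removed from each vector. The scalar theory suggests choosing one bandwidth and balancing variance against a product of regression errors. For large $d$, that calculation misses the answer by a power of $n$, for two reasons. A mean that is strong in some direction shows up in the sample spectrum and can be deleted. In addition, the two factors of a quadratic statistic should use different bandwidths.

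### 1.1 MAJOR CONTRIBUTIONS

All results concern Gaussian errors and equal response dimensions.

*First, we solve a testing problem with unequal mean bounds.* Each observation has an unknown mean with its own known radius. Theorem 1 gives the minimax separation for every profile of radii and every dimension, up to logarithms of $n$.

*Second, we obtain the full dimension–smoothness phase diagram, conditional on the design.* Theorem 2 gives the exponent for all Hölder classes and all polynomial growth rates. It also locates the dimension beyond which a signal of the largest possible order can be undetectable. Theorem 3 proves the same exponent for the unconditional risk in part of the diagram.

*Third, we give a test that attains the rate.* It needs two eigendecompositions and one matrix inner product.

*Fourth, we develop a lower-bound method for signals far above $1/n$.* Proposition 3 compares two mixtures that may both be far from pure noise, by replacing one coordinate at a time.

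### 1.2 Related works

Conditional independence cannot be tested without restrictions (Shah & Peters, 2020). Neykov et al. (2021) give minimax rates under smoothness of conditional laws, for discrete or fixed-dimensional responses. He et al. (2025) trace failures of kernel tests to errors in fitted conditional means. Gao et al. (2021), Han & Shen (2024), and Ramdas et al. (2016) treat high dimensions without conditioning. We know of no published minimax rate that involves both a growing response dimension and a nonparametric mean.

Several of our ingredients have precedents. Close-pair differences, and lower bounds that hide a covariance in a rough mean, come from scalar functional estimation (Robins et al., 2008; 2009; Shen et al., 2020). Polynomial correction of close pairs is used by Aronow & Lopatto (2026) and Dobriban et al. (2026). Spectral trimming is a known remedy for confounding (Ćevid et al., 2020), and our statistic is a cross statistic in the sense of Kim & Ramdas (2024).

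The lower bound combines moment matching (Lepski et al., 1999) with Lindeberg replacement (Chatterjee, 2006). Bordino & Berrett (2024) match moments of the strength of a randomly oriented spike. The trace expansion in Lemma 1 is related to the analysis of weak spikes by Onatski et al. (2013).

Table 1: Scope of related results.

| Literature | Response dimension | Unknown smooth means | Result |
|---|---|---|---|
| Han & Shen (2024) | Growing | No | Minimax testing rate |
| Robins et al. (2009); Aronow & Lopatto (2026) | One | Yes | Rates for a covariance or variance |
| Anonymous (2027) | Growing | Yes | Calibration, power, and a nuisance-free lower bound |
| This paper | Any power of $n$ | Yes | Matching exponents given the design, for Gaussian errors |

Section 2 defines the problem and the test, Section 3 states the theorems, and Section 4 lists what remains open. Appendices A–C contain the assumptions and proofs.

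## 2 Problem formulation and the trimmed test

### 2.1 Population target and minimax separation

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or $d$. We observe $n$ independent triples from

$$X=f(Z)+\varepsilon,\qquad Y=g(Z)+\eta,\qquad X,Y\in\mathbb R^d,\quad Z\in[0,1]^r. \tag{1}$$

The errors are jointly Gaussian with unknown covariance $I\preceq\Sigma\preceq3I$. The maps $f/\sqrt d$ and $g/\sqrt d$ are $s$-Hölder. This is the scaling that results when every coordinate is $s$-Hölder. Conditional independence means that $\Delta=\mathbb E\,\varepsilon\eta^\top$ vanishes.

Let $d_X$ be the distance $|X-X'|$ between independent copies, centered in each argument given $Z$ and $Z'$. Define $d_Y$ in the same way. The KREDIT target is $\mathbb E\,d_Xd_Y$.

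**Proposition 1** (Distance signal)**.** *Under Assumptions 1 and 3, for any law of $Z$,*

$$\mathbb E\,d_Xd_Y\asymp\theta_\Delta:=\|\Delta\|_F^2/d .$$

We therefore measure signal by $\theta_\Delta$, which lies in $[0,1]$. The *minimax separation* $\theta^*$ is the infimum of those $\theta>0$ for which some test of $\Delta=0$ against $\theta_\Delta\ge\theta$ has both worst-case error probabilities at most $0.1$. An empty alternative counts as testable. Except in Section 3.3, the error probabilities are conditional on $Z_1,\dots,Z_n$.

### 2.2 Algorithm and test statistic

A *contrast* is a linear combination of the observations with a unit coefficient vector. Orthogonal contrasts have independent errors with the same covariance $\Sigma$, and contrasts of nearby observations have small means. This leads to the *radius model*

$$X_i=f_i+\varepsilon_i,\qquad Y_i=g_i+\eta_i,\qquad |f_i|^2,\ |g_i|^2\le d\,v_i, \tag{2}$$

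with known $0\le v_1\le\dots\le v_n\le1$. We call $v_i$ the radius of observation $i$.

Take disjoint index sets $\mathcal A$ and $\mathcal B$ of sizes $a$ and $b$, with radii at most $u$ and $v$, where $u\le v\le1$. Set

$$\kappa=1+\sqrt{d/b}+4dv/b,\qquad k=\lfloor dv/\kappa\rfloor,\qquad 
t=\frac d{\sqrt{ab}}+\frac1a+\frac1b+\begin{cases}d^2v^2,&dv\le1,\\ dv+du\kappa,&dv>1.\end{cases} \tag{3}$$

**Algorithm 1** Trimmed two-scale test

**Require:** The sets $\mathcal A,\mathcal B$, the radii $u,v$, and a sufficiently large absolute constant $C_0$.

1. Stack the observations in $\mathcal B$ as $b\times d$ matrices $\mathbf X$ and $\mathbf Y$.
2. Let $P$ project onto the orthogonal complement of the $k$ leading eigenvectors of $\mathbf X\mathbf X^\top$ and the $k$ leading eigenvectors of $\mathbf Y\mathbf Y^\top$.
3. Compute $\widehat\Delta=\mathbf X^\top P\mathbf Y/b$ and $T_n=a^{-1}\sum_{i\in\mathcal A}X_i^\top\widehat\Delta Y_i$.
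4. Reject when $T_n>C_0t$.

**Proposition 2** (Level and power)**.** *Under Assumptions 1 and 2, Algorithm 1 has level $0.05$. Its power is at least $0.95$ whenever $\|\Delta\|_F^2\ge Ct$.*

## 3 THEORY

### 3.1 The rate for every radius profile

For $1\le a\le b\le n$, define

$$\mathcal R_1(a)=\frac1a+dv_a^2,\qquad 
\mathcal R_2(a,b)=\frac1{\sqrt{ab}}+v_b+v_a\Big(\sqrt{\frac db}+\frac{dv_b}b\Big). \tag{4}$$

Let $\mathcal R$ be the smallest of all these numbers.

**Theorem 1** (Minimax separation)**.** *Under Assumptions 1 and 2, there are absolute constants $c,C,n_0$ such that, for all $n\ge n_0$, all $d\ge2$, and all radii,*

$$c\min\Big\{1,\frac{\mathcal R}{\log^{14}n}\Big\}\ \le\ \theta^*\ \le\ C\min\{1,\mathcal R\}. \tag{5}$$

*The upper bound holds for every $n$. At the separation on the left, the two worst-case errors of any test sum to at least $1-o(1)$ as $n\to\infty$, uniformly in $d$ and the radii.*

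The quantity $\mathcal R_1$ is the familiar sum of sampling error and product bias. In $\mathcal R_2$, the first term is sampling error, and $v_b$ is the signal that the means in $\mathcal B$ can cancel. The last two terms are the bias that survives trimming. One comes from mean directions too weak to appear in the spectrum. The other comes from means spread over too many directions to delete.

### 3.2 The dimension–smoothness phase diagram

Suppose that $\log d/\log n\to\delta\in[0,\infty)$. Put

$$\gamma=\frac{2s}r,\qquad \omega=\begin{cases}2\min(s,1)/r&\text{for a random design},\\0&\text{for the grid},\end{cases}\qquad \chi(\mu)=\gamma+\omega(1-\mu).$$

The proof shows that the design supplies about $n^\mu$ contrasts of radius $n^{-\chi(\mu)}$. Define $e=\max\{0,e_1,e_2\}$, where

$$\begin{aligned}
e_1&=\max_{0\le\mu\le1}\min\{\mu,\ 2\chi(\mu)-\delta\},\\
e_2&=\max_{0\le\mu\le\mu'\le1}\min\Big\{\frac{\mu+\mu'}2,\ \chi(\mu'),\ \chi(\mu)+\frac{\mu'-\delta}2,\ \chi(\mu)+\chi(\mu')+\mu'-\delta\Big\}.
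\end{aligned} \tag{6}$$

With $x=1+2\gamma+2\omega-\delta$, also define

$$\bar e=\Big[\min\Big\{1,\ \frac{x+2\omega}{2+4\omega},\ \frac x{\max(2,1+2\omega)},\ \frac{x-\min(1,\omega)}{\max(1,2\omega-1)}\Big\}\Big]_+ . \tag{7}$$

**Theorem 2** (Exact exponent given the design)**.** *Under Assumptions 1, 3, and 4, for every $s>0$, $r\ge1$, and $\delta\ge0$,*

$$\frac{\log\theta^*}{\log n}\xrightarrow{P}-e .$$

*Moreover, $\min(\bar e,\gamma)\le e\le\bar e$. Thus $e=\bar e$ whenever $\bar e\le\gamma$, and in particular whenever $s\ge r/2$. The exponent is positive exactly when*

$$\delta<\delta^*:=1+2\gamma+2\omega-\min(1,\omega).$$

*If $\delta>\delta^*$, then $\theta^*\ge c$ with probability tending to one.*

Table 2: The exponent for Lipschitz means of a scalar covariate, $s=r=1$.

| Range of $\delta$ | $[0,3]$ | $[3,5]$ | $[5,13/2]$ | $[13/2,8]$ | $[8,\infty)$ |
|---|---|---|---|---|---|
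| Random design | $1$ | $(13-\delta)/10$ | $(9-\delta)/5$ | $(8-\delta)/3$ | $0$ |
| Grid | $1$ | $(5-\delta)/2$ | $0$ | $0$ | $0$ |

At $d=n^5$, for example, a random design has separation $n^{-4/5+o(1)}$. Restricting (4) to $a=b$ would give only $n^{-3/5}$, and the grid has exponent zero. At $\delta=0$, the random-design exponent is $\min\{1,8s/(r+4s)\}$ for $s\le1$ and $\min\{1,4(s+1)/(r+4)\}$ for $s>1$. These are twice the scalar variance-estimation exponents of Aronow & Lopatto (2026), as expected for a squared target.

### 3.3 Unconditional risk

When errors are averaged over a random design, the least favorable means can no longer depend on the design points. The upper bound of Theorem 2 still applies. The next result gives a matching lower bound in a smaller range.

**Theorem 3** (Independent triples)**.** *Let Assumptions 1, 3, and 4(a) hold. Suppose that $s\le1$ and $1/2\le\bar e\le\gamma$. Then the minimax separation for unconditional error probabilities is $n^{-\bar e+o(1)}$, even if the design density is known.*

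For $s=r=1$, this covers the first three phases in Table 2.

## 4 Conclusions

With Gaussian errors, the design-conditional minimax exponent is now determined for every smoothness and every polynomial dimension. Between the oracle regime and the regime where consistent testing fails, there are several distinct phases. One trimmed statistic attains all of them.

We have not found the exact logarithmic factor, or the unconditional exponent outside the range of Theorem 3. The test uses known smoothness and a conservative threshold, and we claim no limiting null law for it. Unequal dimensions and non-Gaussian errors are not treated.

## A Assumptions

**Assumption 1** (Errors)**.** We have $d\ge2$. The pairs $(\varepsilon_i,\eta_i)$ are i.i.d. $N(0,\Sigma)$ and independent of the design, with unknown $I_{2d}\preceq\Sigma\preceq3I_{2d}$.

**Assumption 2** (Radii)**.** Model (2) holds with unknown deterministic means and known $0\le v_1\le\dots\le v_n\le1$.

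**Assumption 3** (Smoothness)**.** Model (1) holds. All partial derivatives of $f$ and $g$ of orders $0,\dots,\lceil s\rceil-1$ have Euclidean norm at most $\sqrt d$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $\sqrt d$.

**Assumption 4** (Design)**.** Either (a) the $Z_i$ are i.i.d. with a fixed density on $[0,1]^r$ that is bounded above and away from zero, or (b) they form the regular grid with $n$ points.

## B Proofs of the main results

### B.1 Proof of Proposition 1

Condition on $Z,Z'$. For $t\in[0,2]$, let $(U,V)$ be Gaussian with the means and marginal covariances of $(X-X',Y-Y')$, and with cross-covariance $t\Delta$. Its covariance lies between $2I$ and $6I$. Put $\Lambda(t)=\mathbb E|U||V|$. Centering in both arguments is an orthogonal projection, so

$$\mathbb E[d_Xd_Y\mid Z,Z']=\Lambda(2)-2\Lambda(1)+\Lambda(0)=\int_0^1\!\!\int_0^1\Lambda''(t+t')\,dt\,dt'.$$

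Write $(U,V)=(U_0+\xi,V_0+\xi')$, where $\xi,\xi'$ are standard normal vectors independent of each other and of $(U_0,V_0)$. The function $y\mapsto\mathbb E|y+\xi|$ has Hessian

$$H(y)=\mathbb E\Big[\frac1{|y+\xi|}\Big(I-\frac{(y+\xi)(y+\xi)^\top}{|y+\xi|^2}\Big)\Big].$$

Differentiating the Gaussian density in $t$ and integrating by parts gives

$$\Lambda''=\mathbb E\operatorname{tr}\{H(U_0)\Delta H(V_0)\Delta^\top\}.$$

A noncentral chi-square variable stochastically dominates a central one. Hence $H(y)\preceq\mathbb E|\xi|^{-1}I\preceq Cd^{-1/2}I$.

For a lower bound, fix a unit vector $w$. With probability at least $1/2$, we have $|\xi|\le2\sqrt d$ and the part of $y+\xi$ orthogonal to $w$ has squared norm at least $cd$. Hence $H(y)\succeq cd(|y|+\sqrt d)^{-3}I$. Finally, $|U_0|+|V_0|\le C\sqrt d$ with probability at least $1/2$. Thus $\Lambda''\asymp\|\Delta\|_F^2/d$. ∎

### B.2 Proof of Proposition 2

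Put $\sigma=\|\Delta\|_F$. Since $k\le\min(b/4,dv)$, we have $\operatorname{tr}P\ge b/2$. It suffices to show that, with probability at least $0.95$,

$$|T_n-\sigma^2\operatorname{tr}P/b|\le C_0(\sigma\sqrt t+t). \tag{B.1}$$

For any fixed matrix $W$, Gaussian moments give

$$\operatorname{Var}(X_i^\top WY_i)\lesssim\|W\|_F^2+|W^\top f_i|^2+|Wg_i|^2. \tag{B.2}$$

**The case $dv\le1$.** Here $P=I$, and $T_n$ is the inner product of two independent sample cross-moment matrices. Each has mean within $dv$ of $\Delta$ in Frobenius norm. By (B.2), their covariance operators have norms $O(1/a)$ and $O(1/b)$. Therefore

$$|\mathbb ET_n-\sigma^2|\le2\sigma dv+d^2v^2,\qquad \operatorname{Var}T_n\lesssim(\sigma+dv)^2\Big(\frac1a+\frac1b\Big)+\frac{d^2}{ab}.$$

Chebyshev's inequality gives (B.1).

**The case $dv>1$.** Split $\mathbf X=F+E$ and $\mathbf Y=G+E'$ into means and errors. Let $\tau=\mathbb E|\varepsilon|^2$, let $P_F$ project onto the row space of $F$, and put $\Xi=E\Delta E'^\top-\sigma^2I_b$. With probability at least $0.98$, the following bounds hold together with their counterparts for $Y$:

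$$\|EE^\top-\tau I\|\lesssim\sqrt{db}+b,\qquad \|EP_F\|\lesssim\sqrt b,\qquad \frac1a\sum_{i\in\mathcal A}|Ef_i|^2\lesssim bdu,$$

$$\|E^\top E'\|_F\lesssim b\sigma+d\sqrt b,\qquad \|E\Delta\|_F\lesssim\sqrt b\,\sigma,\qquad \|\Xi\|_F\lesssim b\sigma,\qquad |\operatorname{tr}\Xi|\lesssim\sqrt b\,\sigma .$$

The first two follow from Bernstein's inequality for Gaussian quadratic forms and a $1/4$-net of the unit sphere of $\mathbb R^b$. The others follow from second moments and Markov's inequality. We work on this event.

*Trimming.* For a unit vector $w\in\mathbb R^b$, we have $|w^\top FE^\top w|\le|F^\top w|\,\|EP_F\|$. Hence

$$\tfrac12|F^\top w|^2-Cb\kappa\ \le\ |\mathbf X^\top w|^2-\tau\ \le\ 2|F^\top w|^2+Cb\kappa .$$

The $(k+1)$th eigenvalue of $FF^\top$ is at most $bdv/(k+1)\le b\kappa$. By the right inequality and the min–max principle, the $(k+1)$th eigenvalue of $\mathbf X\mathbf X^\top$ is at most $\tau+Cb\kappa$. The left inequality on the range of $P$ then gives $\|PF\|^2\lesssim b\kappa$. Since $b\kappa\lesssim d+b$,

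$$\|P\mathbf X\|^2\lesssim d+b,\qquad \frac1a\sum_{i\in\mathcal A}|P\mathbf Xf_i|^2\lesssim b\kappa\,du. \tag{B.3}$$

The same bounds hold for $\mathbf Y$ and $g_i$.

*Conditional mean.* Given the observations in $\mathcal B$, the mean of $T_n$ is

$$\langle\widehat\Delta,\Delta\rangle+\frac1a\sum_{i\in\mathcal A}f_i^\top\widehat\Delta g_i .$$

The second term is $O(du\kappa)$ by (B.3) and Cauchy–Schwarz. For the first,

$$b\langle\widehat\Delta,\Delta\rangle=\operatorname{tr}(P\mathbf X\Delta\mathbf Y^\top)=\sigma^2\operatorname{tr}P+\operatorname{tr}(P\Xi)+O(b\sigma\sqrt{dv}+bdv),$$

where we used $\|F\|_F^2,\|G\|_F^2\le bdv$ and $\|\Delta\|\le1$. Also $|\operatorname{tr}(P\Xi)|\le|\operatorname{tr}\Xi|+\sqrt{2k}\|\Xi\|_F$. So the conditional mean is $\sigma^2\operatorname{tr}P/b+O(\sigma\sqrt t+t)$.

*Conditional variance.* Decompose

$$b\widehat\Delta=E^\top E'-E^\top(I-P)E'+F^\top P\mathbf Y+E^\top PG .$$

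The second term has Frobenius norm $O(\sqrt k(d+b))$. The last two have Frobenius norm $O(\sqrt{bdv(d+b)})$. Hence $\|\widehat\Delta\|_F^2\lesssim\sigma^2+d^2/b+dv$. By (B.2) and (B.3), the conditional variance is at most a constant times

$$\frac1a\Big\{\sigma^2+\frac{d^2}b+dv+\Big(1+\frac db\Big)du\kappa\Big\}\lesssim\sigma^2t+t^2 .$$

Chebyshev's inequality gives (B.1). ∎

### B.3 Proof of Theorem 1

**Upper bound.** Terms of (4) whose largest index is $1$ are at least $1\ge\theta^*$. For $b\ge2$, apply Proposition 2 to the odd indices up to $a$ and the even indices up to $b$. This gives $\theta^*\lesssim\mathcal R_2(a,b)+1/(ad)$.

The extra term is at most $1/\sqrt{ab}$ if $a=b$ or $b\le d$. If $b>d$, use $\mathcal R_2(b,b)\le3\mathcal R_2(a,b)$. Thus $\theta^*\lesssim\mathcal R_2(a,b)$ in all cases.

If $dv_a\le1$, Proposition 2 with $b=a$ gives $\theta^*\lesssim\mathcal R_1(a)$. Otherwise $\mathcal R_2(a,a)\le3\mathcal R_1(a)$.

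**Lower bound.** Put $L=\lceil\log_2n\rceil+1$ and $\theta=\min\{1/8,\mathcal R/L^{12}\}$, and let $n$ be large. We construct two priors that give probability $1-o(1)$ to the null and the alternative, respectively. We show that the two resulting laws of the data are $o(1)$ apart in total variation. The errors of any test then sum to at least $1-o(1)$.

**Case 1: $d\theta<L^2$.** Since $\mathcal R\le1+d$, this case forces $\theta=\mathcal R/L^{12}$. Let $\rho=\sqrt{d\theta}/L<1$ and $N=\#\{i:dv_i<\rho L^2\}$. If $N\ge1$, then $dv_N^2<L^2\theta$, so $\mathcal R_1(N)\ge L^{12}\theta$ gives $N\theta\le2L^{-12}$.

The null has $\Sigma=3I$ and zero means. For the alternative, draw $w$ uniformly from $\{\pm d^{-1/2}\}^{2d}$ and put $\Sigma=3I-\rho ww^\top$. Then $\theta_\Delta=\rho^2/d=\mathcal R/L^{14}$.

Use zero means for $i\le N$. For $i>N$, use $(f_i,g_i)=\sqrt\rho\,\xi_iw$ with independent standard normal $\xi_i$. The radii are respected when $\max_i|\xi_i|\le L$, which has probability $1-o(1)$.

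The observations with $i>N$ are then $N(0,3I)$ and independent of $w$. For the first $N$ observations, with $w'$ an independent copy of $w$, the likelihood ratio has second moment

$$\mathbb E\Big(1-\frac{\rho^2\langle w,w'\rangle^2}9\Big)^{-N/2}\le\mathbb E\,e^{N\rho^2\langle w,w'\rangle^2/9}\le\Big(1-\frac{4N\rho^2}{9d}\Big)^{-1/2}=1+o(1).$$

The last inequality holds because $\langle w,w'\rangle$ is sub-Gaussian with variance proxy $2/d$.

**Case 2: $d\theta\ge L^2$.** Let $N=\#\{i:v_i<L^2\theta\}$. We apply Proposition 3 of Appendix C to the first $N$ observations, using the notation of that appendix.

*The chain.* We first check that $N\le d/L^3$. This is immediate if $\theta N\le L^{-3}$. Otherwise $\mathcal R_2(N,N)\ge L^{12}\theta$ and $v_N<L^2\theta$ give $\sqrt{d/N}+d/N\ge L^{10}/2$, which also implies it.

Set $M_j=\min(2^{j-1},N)$ for $1\le j\le q=\lceil\log_2N\rceil+1$, and let $H_j$ project onto the first $M_j$ coordinates. If $N=0$, take $q=0$.

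*The decoys.* Fix an active $j$ and put $a=M_{i(j)}+1$ and $b=M_{j-1}+1$. Then $a\le b\le N$ and $M_j\le2b$, and (C.1) gives $1/\sqrt{ab}<2L^3\theta$. Both $\mathcal R_1(b)$ and $\mathcal R_2(a,b)$ are at least $L^{12}\theta$, so

$$dv_b^2\ge1/b,\qquad v_a\big(\sqrt{d/b}+dv_b/b\big)\ge L^{12}\theta/2. \tag{B.4}$$

Choose

$$m_j=L^2\min\{b,v_b\sqrt{db}\},\qquad \alpha_j=\frac{dv_a}{m_jL^2},\qquad \alpha_j'=\frac{dv_b}{m_jL^2}=L^{-4}\max\Big\{\frac{dv_b}b,\sqrt{\frac db}\Big\},$$

and set

$$A_{j1}=\alpha_j(H_{j-1}-H_{i(j)}),\qquad A_{j2}=\alpha'_j(H_j-H_{j-1}),\qquad A_{j3}=0 .$$

By (B.4), $L^2\le m_j\le L^2n$ and $v_a\alpha_j'\ge L^8\theta/4$. It follows that

$$\alpha_j=\frac{v_a\alpha'_j}{v_b}\ge\frac{L^6}4,\qquad m_j\le\frac{4dv_a}{L^8},\qquad m_j\alpha_j\alpha_j'\ge\frac{L^6d\theta}4 .$$

If $m_j=L^2b$, then $L^2\operatorname{rank}A_j\le2m_j$. Otherwise $\|A_j\|_F\le\alpha_j'\sqrt{2b}\le\sqrt d/L$. All conditions of Proposition 3 therefore hold.

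*The priors.* Fix $\ell\in\{0,1\}$. Identify the $d$ columns of family $\ell$ with the $d$ coordinate pairs of $(X,Y)$, and build the data in four steps.

1. Plain and signal columns are errors, with covariances $2I_2$ and $J_\ell$ in each of the $n$ observations. Decoy columns are means in the first $N$ observations.
2. For each $i>N$, draw independent Gaussian means with covariance $2I_2-J_\ell$ in the signal columns and $2I_2$ in the decoy columns. All remaining means are zero.
3. Add independent standard normal errors to every entry.
4. Rotate the $X$ and $Y$ coordinates by two independent Haar orthogonal matrices.

Given the types, means, and rotations, Assumption 1 holds. For $\ell=0$ we have $\Delta=0$. For $\ell=1$, the number of signal columns equals $\|\Delta\|_F^2$, so $\theta_\Delta\ge\theta/2$ with probability $1-o(1)$.

*The radii.* We use the bound $\Pr(\chi_m^2>Cm')\le e^{-m'}$ for $m'\ge m$, with $m'\ge L^2$, and a union bound.

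For $i\le N$, step $j$ contributes at most $6m_j$ entries to $f_i$, each of variance at most $dv_i/(m_jL^2)$. Summing over at most $L$ steps gives $|f_i|^2\lesssim dv_i/L$.

For $i>N$, at most $2d\theta+6\sum_jm_j\lesssim dv_i/L^2$ entries are nonzero, each of variance at most $2$. Since $dv_i/L^2\ge L^2$, this gives $|f_i|^2\lesssim dv_i/L^2$.

The same bounds hold for $g_i$. All radii are thus respected with probability $1-o(1)$.

*Indistinguishability.* Under both mixtures, the observations with $i>N$ are i.i.d. $N(0,3I)$ and independent of the rest. Because of the Haar rotations, the first $N$ observations arise from the Gram pair through one Markov kernel, which is the same for both $\ell$. Proposition 3 bounds the total variation distance by $C/L$. ∎

### B.4 Proof of Theorem 2

Write $s_1=\min(s,1)$ and $h=1/\lfloor n^{1/r}\rfloor$. We compare model (1) with radius models in both directions, starting with the random design.

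**Constructing contrasts.** Fix small disjoint balls $B_0,B_1,\dots,B_K$ in the unit cube. Choose them so that any points $z_j\in B_j$, $1\le j\le K$, are unisolvent for polynomials of degree below $s$, with uniformly bounded Lagrange bases. Partition $[0,1]^r$ into cells of side $h$, and rescale the balls into each cell.

Use one half of the sample. Fix $\mu\in(0,1]$ and put $\rho=n^{(\mu-1)/r}$. Call a cell *good* if it contains exactly $K+2$ of these points: one point $z_j$ in each of $B_1,\dots,B_K$, and two points $z,z'\in B_0$ with $|z-z'|\le\rho h$.

Each cell is good with probability of order $\rho^r$. By the multinomial formula, two cells are both good with probability $1+O(1/n)$ times the product of their probabilities. Chebyshev's inequality gives at least $cn^\mu$ good cells with probability tending to one.

In a good cell with Lagrange basis $\lambda_j$, consider

$$f(z)-f(z')-\sum_{j=1}^K\{\lambda_j(z)-\lambda_j(z')\}f(z_j).$$

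This functional annihilates polynomials of degree below $s$, and its coefficient vector has norm at least $\sqrt2$. The Taylor remainder of $f$ on the cell is $O(\sqrt d\,h^s)$. Its increment between $z$ and $z'$ is $O(\sqrt d\,h^s\rho^{s_1})$, and $|\lambda_j(z)-\lambda_j(z')|\lesssim\rho$. The normalized contrast therefore has radius $O(h^{2s}\rho^{2s_1})=O(n^{-\chi(\mu)})$.

Do this with $\mu$ in one half of the sample and $\mu'\ge\mu$ in the other. The contrasts have disjoint supports, so they form a radius model. Apply the upper bound of Theorem 1 and optimize over $\mu$ and $\mu'$, using continuity at $\mu=0$. For every $\zeta>0$, this gives $\theta^*\le n^{-e+\zeta}$ with probability tending to one.

**Interpolating arbitrary means.** Fix $i$, and let $y_j=(Z_j-Z_i)/h$ range over the neighbors with $0<|y_j|<1$. Define

$$p_j(y)=\begin{cases}1-\langle y,y_j\rangle/|y_j|^2,&s>1,\\(1-|y|/|y_j|)_+,&s\le1.\end{cases}$$

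Multiply $\prod_jp_j$ by a fixed smooth bump that is supported in the unit ball and equals one at zero. Substituting $y=(z-Z_i)/h$ gives a function $\varphi_i$ with $\varphi_i(Z_j)=\mathbf 1\{i=j\}$. By the product rule, its $s$-Hölder norm is at most $h^{-s}w_i$, where

$$w_i=C\prod_j\big(C|y_j|^{-s_1}\big).$$

Fix $\omega'>\omega$. Then $2s_1/\omega'<r$, so independence of the design points gives

$$\mathbb Ew_i^{2/\omega'}\le C\Big(1+Ch^r\int_{|y|<1}|y|^{-2s_1/\omega'}dy\Big)^{n}\le C'.$$

With probability tending to one, $\sum_iw_i^{2/\omega'}\le n\log n$ and no point lies in more than $C\log n$ of the supports. On this event, the $a$th largest $w_i^2$ is at most $(n\log n/a)^{\omega'}$. Also, the Hölder norm of $\sum_if_i\varphi_i$ is at most $Ch^{-s}\log n\,\max_i|f_i|w_i$.

After reordering the observations, model (1) thus contains the radius model with

$$v_a=n^{-\gamma}(a/n)^{\omega'}/\log^Cn .$$

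For these radii, $\mathcal R=n^{-\max(e_1,e_2)+o(1)}$, with $\omega'$ in place of $\omega$ in (6). Apply the lower bound of Theorem 1 and let $\om'\downarrow\omega$.

**The grid.** Finite differences of order $\lceil s\rceil$ on disjoint runs give $cn$ contrasts of radius $O(n^{-\gamma})$. Disjoint bumps interpolate all means of radius $cn^{-\gamma}$. Theorem 1 gives the claim with $\omega=0$.

**The closed form.** Delete the entry $\chi(\mu')$ from $e_2$. The remaining entries are

$$\frac{\mu+\mu'}2,\qquad \frac{x-1+\mu'}2-\omega\mu,\qquad x-1+\mu'-\omega(\mu+\mu'). \tag{B.5}$$

Suppose all three are at least $y\in(0,1]$. Since $\mu'\le1$ and $\mu\ge\max(0,2y-1)$, the second entry gives

$$y\le\frac x2,\qquad y\le\frac{x+2\omega}{2+4\omega}.$$

Since $\mu+\mu'\ge2y$, the third gives $y\le x/(1+2\omega)$. It also gives $y\le x-\omega$ when $\omega\le1$, and $y\le(x-1)/(2\omega-1)$ when $\omega>1$.

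Conversely, these inequalities suffice. For $y\ge1/2$, take $(\mu,\mu')=(2y-1,1)$. For $y<1/2$, take $(0,1)$ when $\omega\le1$, and $(0,2y)$ when $\omega>1$. So the max–min of (B.5) has positive part $\bar e$.

At $\mu=\mu'$, every entry of (B.5) is at least $\min\{\mu,2\chi(\mu)-\delta\}$, so $e_1\le\bar e$. The deleted entry is at least $\gamma$. Therefore $\min(\bar e,\gamma)\le e\le\bar e$, and $e>0$ exactly when $x>\min(1,\omega)$, that is, when $\delta<\delta^*$.

Finally, $e_1\le x-1$ and $e_2\le x-\min(1,\omega)$. Both are negative if $\delta>\delta^*$, and they remain negative for $\omega'$ near $\omega$. Then $\mathcal R$ grows as a power of $n$, and Theorem 1 gives $\theta^*\ge c$. ∎

### B.5 Proof of Theorem 3

The contrasts in Appendix B.4 exist with probability $1-o(1)$, so Proposition 2 gives the unconditional upper bound. If $\bar e=1$, Theorem 1 with all radii zero gives the lower bound.

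Assume that $\bar e<1$. Here $\omega=\gamma$. The last entry of (7) is redundant when $\bar e\ge1/2$, so

$$(1+2\gamma)\bar e=4\gamma-\delta+\min\{1,\ (1+\delta)/2-\gamma\}. \tag{B.6}$$

Since $\bar e<1$, we have $\delta>2\gamma-1$. We also have $\delta>1$. Otherwise $\bar e\ge3\gamma/(1+2\gamma)$, which exceeds $\gamma$ when $\gamma<1$ and is at least $1$ when $\gamma\ge1$.

Fix $0<\zeta<1-\bar e$ and put $\theta=n^{-\bar e-\zeta}$. We apply Proposition 3 with $N=n$, using means that do not depend on the design.

*The chain.* Choose a smooth, compactly supported $\varphi$ with $\sum_{p\in\mathbb Z^r}\varphi(z-p)^2=1$. Put

$$q=\lceil\log_2n\rceil,\qquad h_j=(2^j/n^2)^{1/r},\qquad w_j=h_j^{2s}.$$

For $1\le j<q$, let $K_j$ be the covariance matrix, at the design points, of the field

$$z\mapsto\sum_p\xi_p\,\varphi(z/h_j-p),\qquad \xi_p\ \text{i.i.d. }N(0,1). \tag{B.7}$$

Set $K_q=0$, and $H_j=I-K_j$ for $j\ge1$. For $j<q$, the matrix $H_j$ has zero diagonal. Its other entries are bounded by one and vanish unless the two points are within $Ch_j$. Hence $\mathbb E\|H_j\|_F^2\lesssim2^j$. With probability $1-o(1)$, we have $\|H_j\|_F^2\le M_j:=L^22^j$ for all $j\ge1$. Since $\delta>1$, also $M_q\le d/L^3$ and $d\theta\ge L^2$.

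*The decoys.* Because $\theta\le n^{-1/2-\zeta}$, every active $j$ has $i=i(j)\ge1$. Choose

$$m_j=m=L^2\min\{n,n^{-\gamma}\sqrt{dn}\},\qquad \alpha_j=\frac{dw_i}{mL^2},\qquad \alpha_j'=\frac{dw_j}{mL^2},$$

and set

$$(A_{j1},A_{j2},A_{j3})=(\alpha_jK_i,\ \alpha'_jK_{j-1},\ \alpha'_jK_j).$$

The representations in condition (ii) follow from $H_{j-1}-H_i=K_i-K_{j-1}$ and $H_j-H_{j-1}=K_{j-1}-K_j$. Also $L^2\le m\le L^2n\le d/L^2$.

By (C.1), $w_iw_j\ge\theta^{-2\gamma}n^{-4\gamma-o(1)}$. Together with (B.6), this gives

$$\frac{dw_iw_j}{m\theta}\ge n^{(1+2\gamma)\zeta-o(1)} .$$

Thus $m\alpha_j\alpha_j'\ge L^5d\theta$. Since $w_j\lesssim n^{-\gamma}$ and $\bar e\le\gamma$, it also gives $\alpha_j\ge n^{2\gamma\zeta-o(1)}\ge L^3$.

If $m=L^2n$, then $L^2\operatorname{rank}A_j\le m$. Otherwise $\alpha_j'\lesssim L^{-4}\sqrt{d/n}$. Each $K_j$ has Frobenius norm $O(L\sqrt n)$, so in that case $\|A_j\|_F\le\sqrt d/L$. Proposition 3 applies.

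*The priors.* Use steps 1, 3, and 4 of the construction in Appendix B.3. Realize each decoy as a sum of three independent $\mathbb R^2$-valued fields of the form (B.7), with the appropriate coefficient covariances. The laws of the labels and coefficients do not involve the design, so neither do the priors.

There are $O(n^2)$ grid locations at each scale. With probability $1-o(1)$, at every such location the coefficients of the at most $6m$ decoys of step $j$ have squared norm $O(dh^{2s}/L^2)$, where $h$ is the relevant bandwidth. These decoys therefore have joint Hölder norm $O(\sqrt d/L)$. Different steps occupy different coordinates, so the total norm is $O(\sqrt{d/L})$, and Assumption 3 holds.

For all designs outside an event of probability $o(1)$, the conditional mixture laws are $C/L$ apart. Hence the separation is at least $\theta/2$. Let $\zeta\downarrow0$. ∎

## C A replacement principle

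Throughout, $n$ is large, $L=\lceil\log_2n\rceil+1$, and $N\le n$. A *column of type $S$* is a vector $z=(x,y)\sim N(0,S)$ in $\mathbb R^N\times\mathbb R^N$. The *Gram pair* of a family of columns is the block-diagonal matrix with blocks $\sum xx^\top$ and $\sum yy^\top$. Let $J_0=I_2$, and let $J_1$ be the $2\times2$ matrix of ones.

### C.1 Statement

Fix $\theta\in[L^2/d,1/8]$ and the following data.

**(i)** There are symmetric matrices $H_0=0,H_1,\dots,H_q=I_N$, with $q\le L$, and numbers $0=M_0\le\dots\le M_q\le d/L^3$ such that $\|H_j\|_F^2\le M_j$. Call $j$ *active* if $\theta M_j>L^{-3}$. For active $j$, let $i(j)$ be the largest $i<j$ with $\theta\sqrt{M_iM_j}\le L^{-3}$. Thus

$$\theta\sqrt{M_{i(j)+1}M_j}>L^{-3}. \tag{C.1}$$

**(ii)** For each active $j$, there are positive semidefinite matrices $A_{j1},A_{j2},A_{j3}$ and numbers $L^3\le\alpha_j\le\alpha_j'$. Write $A_j(y)=\sum_{p=1}^3y_pA_{jp}$ and $A_j=A_j(1,1,1)$. We require vectors $y^{(j)},\tilde y^{(j)}\in\mathbb R^3$ such that

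$$H_{j-1}-H_{i(j)}=A_j(y^{(j)}),\qquad |y^{(j)}|_\infty\le1/\alpha_j,$$

$$H_j-H_{j-1}=A_j(\tilde y^{(j)}),\qquad |\tilde y^{(j)}|_\infty\le1/\alpha_j' .$$

**(iii)** For each active $j$, there is a number $m_j$ with $L^2\le m_j\le\min(n^2,d/L^2)$ and $m_j\alpha_j\alpha_j'\ge L^5d\theta$. In addition, either $\|A_j\|_F\le\sqrt d/L$ or $L^2\operatorname{rank}A_j\le2m_j$.

**Proposition 3** (Replacement)**.** *There are two random families of $d$ labeled columns, indexed by $\ell\in\{0,1\}$, with the following properties.*

1. *The columns are independent given their types. Each is plain, of type $2I$; or a signal, of type $J_\ell\otimes I_N$; or a decoy of an active step $j$, of type $J\otimes A_j(y)$ with $J\in\{J_0,J_1\}$ and $y\in[0,1]^3$.*
2. *With probability $1-o(1)$, there are between $d\theta/2$ and $2d\theta$ signals, and at most $6m_j$ decoys of each step $j$.*
3. *The laws of the two Gram pairs are at most $C/L$ apart in total variation.*

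*The law of the labels and of the parameters $(J,y)$ depends only on $n,d,\theta$ and on $M_j,m_j,y^{(j)},\tilde y^{(j)}$.*

### C.2 Two lemmas

Let $\phi$ be a smooth function of a Gram pair, with $|\phi|\le1$ and bounded derivatives. Let $W$ be the Gram pair of $D$ independent columns of type $I_2\otimes BB^\top$, where $B$ is $N\times N_0$ and $D\ge L^2N_0$. Put $\psi(w)=\mathbb E\phi(w+W)$. Extend $\psi$ to all $2N\times2N$ matrices by orthogonal projection onto the symmetric block-diagonal ones. For $z\sim N(0,S)$, define

$$\Psi(S)=\mathbb E\psi(zz^\top),\qquad \Phi_k(S)=\frac1{k!}\,\mathbb E\,\nabla^k\psi(0)[zz^\top,\dots,zz^\top].$$

By Wick's formula, $\Phi_k$ is a homogeneous polynomial of degree $k$ in $S$. We use the same symbol for its symmetric multilinear form.

**Lemma 1** (A weak column in Wishart noise)**.** *Let $\beta=C\sqrt{L/D}$, with $C$ a large absolute constant.*

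*(a) If $S=(I_2\otimes B)S_0(I_2\otimes B)^\top$ with $S_0\succeq0$, then*

$$\Big|\Psi(S)-\sum_{k<L}\Phi_k(S)\Big|\le\sqrt{2N_0}\,(\beta\|S_0\|_F)^L .$$

*(b) If $B=\sqrt2I_N$, then $|\Phi_k(S_1,\dots,S_k)|\le\beta^k\prod_p\|S_p\|_F$ for $k<L$ and all symmetric $S_p$.*

The remainder in (a) is governed by the Frobenius norm of the covariance. A pointwise Taylor bound would involve its trace instead, which is too large for our application.

*Proof.* A linear change of variables reduces both claims to $B=I$ and $N=N_0$.

*Derivative bounds.* Split off $L$ independent summands of $W$, each made of $D_0=\lfloor D/L\rfloor$ columns, and put $p=D_0-N$. Each block $V$ of a summand is a Wishart matrix with a continuously differentiable density. Its score in a symmetric direction $U$ is $\frac12\operatorname{tr}[U\{(p-1)V^{-1}-I\}]$. The inverse Wishart moments (von Rosen, 1988) are

$$\mathbb EV^{-1}=\frac I{p-1},\qquad \operatorname{Var}\operatorname{tr}(UV^{-1})=\frac{2(\operatorname{tr}U)^2+2(p-1)\|U\|_F^2}{p(p-1)^2(p-3)} .$$

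So the score of each summand has mean zero, and its covariance operator has norm $O(L/D)$.

Integrate by parts once in each of $k\le L$ summands. Up to sign, $\nabla^k\psi(w)$ is the expectation of $\phi(w+W)$ times the tensor product of $k$ independent scores. The covariance operator of that product has norm at most $(CL/D)^k$. By Cauchy–Schwarz,

$$\sup_w\|\nabla^k\psi(w)\|_F\le\beta_0^k,\qquad \beta_0=C\sqrt{L/D},\quad k\le L. \tag{C.2}$$

*Part (b).* Wick's formula writes $k!\,\Phi_k$ as a sum of $(2k-1)!!\le2^kk!$ terms. Each pairs $\nabla^k\psi(0)$ with a rearrangement of $S_1\otimes\dots\otimes S_k$. Now apply (C.2).

*Part (a).* Let $\partial$ be the matrix of partial derivative operators. It is symmetric when acting on $\psi$. Suppose $Q$ is a homogeneous constant-coefficient operator of order $k\le L$, and its coefficient tensor has Frobenius norm $c_Q$. Then $|Q\psi|\le c_Q\beta_0^k$ by (C.2).

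Coefficient norms multiply under composition. The operator $O_j=\operatorname{tr}\{(S\partial)^j\}$ has order $j$ and coefficient norm $\|S\|_F^j$.

Let $\mathcal M$ be any matrix of constant-coefficient operators. Gaussian integration by parts gives

$$\mathbb E[(z^\top\mathcal Mz\,\psi)(tzz^\top)]=\mathbb E[(\operatorname{tr}(S\mathcal M)\psi)(tzz^\top)]+2t\,\mathbb E[(z^\top\partial S\mathcal Mz\,\psi)(tzz^\top)]. \tag{C.3}$$

Let $Q$ be a product of operators $O_j$, of total order $k\le L-1$. Put $g_Q(t)=\mathbb E(Q\psi)(tzz^\top)$ and $l=L-1-k$. Differentiate in $t$ and apply (C.3) $l$ times to obtain

$$g_Q'(t)=\sum_{j=1}^l(2t)^{j-1}g_{O_jQ}(t)+(2t)^l\,\mathbb E[(z^\top(\partial S)^l\partial z\,Q\psi)(tzz^\top)].$$

The last operator has order $L$ and coefficient norm $|z|^2\|S\|_F^{L-1}$. The last expectation is therefore bounded in absolute value by

$$\Gamma:=\operatorname{tr}(S)\,\|S\|_F^{L-1}\beta_0^L\le\sqrt{2N}\,(\beta_0\|S\|_F)^L .$$

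We claim that, for $0\le t\le1$, the function $g_Q(t)$ differs from a polynomial of degree at most $l$ by at most $(3t)^{l+1}\Gamma$. This follows by induction on $l$: integrate the formula for $g_Q'$ and use $\sum_{j=1}^{l+1}2^{j-1}3^{l+1-j}\le3^{l+1}$.

Now take $Q=1$. The error is $O(t^L)$, so the polynomial must be the Taylor polynomial $\sum_{k<L}t^k\Phi_k(S)$. Set $t=1$ and $\beta=3\beta_0$. ∎

For a polynomial $p$, write $p_{\ge2}$ for the sum of its homogeneous parts of degree at least two.

**Lemma 2** (Extrapolation)**.** *Let $y,\tilde y\in\mathbb R^3$ satisfy $|y|_\infty\le1/\alpha$ and $|\tilde y|_\infty\le1/\alpha'$, where $L^3\le\alpha\le\alpha'$. There is a signed measure $\nu$ on $[0,1]^3$, of total variation norm at most $CL^4/(\alpha\alpha')$, such that*

$$\int p\,d\nu=p_{\ge2}(y+\tilde y)-p_{\ge2}(y)\qquad\text{whenever }\deg p<L .$$

*Proof.* Suppose that $|p|\le1$ on the cube. By A. A. Markov's inequality, each partial differentiation multiplies the supremum on the cube by at most $2L^2$. So the degree-$k$ part of $p$ has multilinear norm at most $(6L^2)^k/k!$ with respect to $|\cdot|_\infty$. The right side of the identity is therefore bounded in absolute value by

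$$\sum_{k\ge2}\frac{(6L^2)^k}{k!}\,\frac k{\alpha'}\Big(\frac2\alpha\Big)^{k-1}\lesssim\frac{L^4}{\alpha\alpha'} .$$

The Hahn–Banach and Riesz representation theorems give $\nu$. ∎

### C.3 Proof of Proposition 3

**Construction.** For each active $j$, let $\nu_j$ be $d\theta$ times a measure of least norm from Lemma 2, applied to $y^{(j)}$ and $\tilde y^{(j)}$. By (iii), its norm is at most $m_j$. Let $\nu_{j\ell}^+$ and $\nu_{j\ell}^-$ be the images of its positive and negative parts under $y\mapsto J_\ell\otimes A_j(y)$. Define measures on labeled types by

$$\pi_1=d\theta\,\delta_{J_1\otimes I}+\sum_j(\nu_{j1}^-+\nu_{j0}^+),\qquad \pi_0=d\theta\,\delta_{J_0\otimes I}+\sum_j(\nu_{j1}^++\nu_{j0}^-).$$

They have the same mass, which is at most $d/8+d/L\le d_0:=\lfloor d/2\rfloor$. Family $\ell$ has three parts:

- $d_0$ columns whose types are drawn independently from $\pi_\ell/d_0$, with the remaining probability assigned to the plain type;
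- $\lceil2m_j\rceil$ fixed decoys of type $I_2\otimes A_j$ for each active $j$;
- fixed plain columns in the remaining positions, of which there are at least $d/4$.

Property 1 holds by construction. Property 2 follows from binomial tail bounds, since $d\theta\ge L^2$ and $m_j\ge L^2$.

**One replacement.** Fix a smooth, compactly supported $\phi$ with $|\phi|\le1$. Change the $d_0$ random-type columns from one family to the other, one at a time. At a given stage, let $\psi$ be the average of $\phi$ over all the other columns, and define $\Psi$ and $\Phi_k$ from $\psi$. The change in expectation is $d_0^{-1}\int\Psi\,d(\pi_1-\pi_0)$. It therefore suffices to prove, at each stage, that

$$\Big|\int\Psi\,d(\pi_1-\pi_0)\Big|\lesssim1/L. \tag{C.4}$$

Lemma 1 applies with $W$ formed by the fixed plain columns, after all other columns are absorbed into $\phi$. When $L^2\operatorname{rank}A_j\le2m_j$, it also applies with $W$ formed by the fixed decoys of step $j$. The polynomials $\Phi_k$ are the same in all these applications, because they depend only on $\psi$.

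**Taylor remainders.** Consider a decoy of step $j$, and note that $0\preceq A_j(y)\preceq A_j$. If $\|A_j\|_F\le\sqrt d/L$, use the plain columns in Lemma 1(a). Otherwise use the fixed decoys of step $j$, for which $\|S_0\|_F\le2\sqrt{\operatorname{rank}A_j}$. In both cases the remainder is at most $\sqrt{2n}\,(C/\sqrt L)^L$. The decoys have total mass at most $Ln^2$.

For a signal, use the plain columns and $N\le d/L^3$. The remainder, multiplied by the mass $d\theta$, is at most

$$d\sqrt{2N}\,\big(C\sqrt{LN/d}\big)^L\lesssim Ln^{3/2}(C/L)^{L-2}.$$

All these contributions are $O(1/n)$. We may thus replace $\Psi$ in (C.4) by $\sum_{k<L}\Phi_k$.

**Cancellation.** Put $\Pi=\sum_{2\le k<L}\Phi_k$, and write $\Pi_\ell(H)=\Pi(J_\ell\otimes H)$. The constant terms of the two signal types agree. Their linear terms also agree, because the two types have the same diagonal blocks. By Lemma 2 and (ii), what remains of the integral in (C.4) is $d\theta(\mathcal E_1-\mathcal E_0)$, where

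$$\mathcal E_\ell=\Pi_\ell(I_N)-\sum_{j\text{ active}}\big\{\Pi_\ell(H_j-H_{i(j)})-\Pi_\ell(H_{j-1}-H_{i(j)})\big\}.$$

Substitute $\Pi_\ell(I_N)=\sum_{j=1}^q\{\Pi_\ell(H_j)-\Pi_\ell(H_{j-1})\}$. Every matrix involved has Frobenius norm $O(\sqrt{d/L^3})$. On a ball of that radius, Lemma 1(b) bounds the Hessian of $\Pi_\ell$ by

$$\frac{CL}d\sum_{k\ge2}k(k-1)(C/L)^{k-2}\lesssim\frac Ld .$$

Also, $\Pi_\ell$ and its gradient vanish at zero. An inactive $j$ therefore contributes $O(LM_j/d)$ to $\mathcal E_\ell$.

An active $j$ contributes a mixed second difference of $\Pi_\ell$ with increments $H_{i(j)}$ and $H_j-H_{j-1}$. This is $O(L\sqrt{M_{i(j)}M_j}/d)$.

After multiplication by $d\theta$, every contribution is $O(L^{-2})$, by the definitions of activity and of $i(j)$. There are at most $L$ of them. This proves (C.4), and hence property 3. ∎
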